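# Markov Chain Variance Estimation: A Short Proof via the Mean Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Prashanth and Maguluri introduced a recursive estimator of the asymptotic variance of a Markov chain, with a finite-sample $O(1/n)$ bound on its mean-squared error (MSE). We give a short, self-contained proof of their main theorem, correcting it where necessary. We integrate the triangular mean dynamics one block at a time, and compare the algorithm with them through a telescoping sum. No Lyapunov function, Poisson equation for the noise, or mixing-time window is needed.

The comparison is two-sided. It shows that the printed theorem is false for some small values of one step-size constant. Our theorem covers the whole printed parameter range, and a three-state example shows that both of its changes to the statement are unavoidable.

## 1 Introduction

Let $(X_k)_{k\ge0}$ be a finite, irreducible and aperiodic Markov chain, and let $f$ be a function of its state. The fluctuations of the sample mean of $f$ are governed by the asymptotic variance
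$$\kappa(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big[\sum_{k<n}f(X_k)\Big].$$
Agrawal, Prashanth and Maguluri (2024), cited below as [APM], estimate $\kappa(f)$ from one trajectory by linear stochastic approximation (SA). Their main result, [APM, Theorem 3.1], bounds the MSE for constant and diminishing step sizes. Its tabular case is [APM, Theorem 2.1].

Their argument has two long parts. A nested minimization is used to bound the quadratic form of the mean update matrix. A drift inequality is then corrected by a Poisson equation and unrolled for each step-size rule. We replace both parts.

### 1.1 Contributions

Below, $c_2$ is one of the estimator's three step-size constants, and $\Delta$ is the gap defined in (1).

1. We prove the MSE bounds from two estimates. The mean flow decays exponentially (Lemma 2.3), and the MSE differs from the squared error of that flow by a multiple of the current step size (Lemma 2.4). One calculation handles both step-size rules.

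2. We determine how much of the printed statement is true.
   - For $c_2\ge\Delta/40$, we prove it as printed.
   - For $\Delta/80\le c_2<\Delta/40$, its transient constant can be too small. We prove it with the least possible transient constant, and so recover it in every instance where it is true.
   - For $c_2<\Delta/80$, its decay rate is false in general. We prove it with $80c_2$ in place of $\Delta$, which gives the best rate valid for all chains.

### 1.2 Related Literature

**The estimator.** The algorithm and the form of the bounds are due to [APM], who also survey earlier estimators such as the recursive batch means of Wu (2009). The value-function update is average-reward temporal-difference learning (Tsitsiklis and Van Roy, 1999; Zhang, Zhang and Maguluri, 2021).

**Mixing times.** Srikant and Ying (2019) handle Markov noise by conditioning one mixing time into the past, at the cost of a logarithm. Mitra (2024) simplifies that argument by bounding second moments inductively. We borrow this induction, which Chandak (2026) also uses for martingale noise.

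**Poisson equations.** The logarithm can be removed by the Poisson equation and perturbed Lyapunov function methods (Benveniste, Métivier and Priouret, 1990; Kushner and Yin, 2003). Finite-sample versions appear in [APM] and Haque and Maguluri (2024). The most concise version we know is the corrected drift of Liu, Xie and Zhang (2026). These arguments start from a Lyapunov function for the mean dynamics. To obtain the explicit bounds considered here, one would still have to construct that function and control its constants. The squared Euclidean norm does not work (Remark 2.2). Our proof avoids this task.

**Comparison with the mean dynamics.** The closest work in method is Allmeier and Gast (2024). They switch off the noise at an intermediate time and telescope over that time, a device also familiar from weak-error analysis (Talay and Tubaro, 1990). They treat nonlinear SA with a constant step size, assume that the iterates stay in a compact set, and average the noise through a Poisson equation. We use the same telescoping, with unbounded iterates and explicit constants. Our summation by parts (11) is an elementary finite-horizon form of their averaging step.

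### 1.3 Setup and Asymptotic Variance

Let $P$ be the transition matrix, $\pi$ the stationary distribution, and $D=\operatorname{diag}(\pi)$. The initial distribution is arbitrary. Assume $|f|\le1$ and put $\bar f=\pi^Tf$. Vectors carry the Euclidean norm and linear maps the operator norm.

The feature matrix $\Phi$ has $d$ linearly independent columns, and its rows $\phi(i)^T$ have norm at most $1$. Let $E=\theta_e^\perp$ if some $\theta_e$ satisfies $\Phi\theta_e=\mathbf 1$, and let $E=\mathbb R^d$ otherwise. As is implicit in [APM], we assume $E\neq\{0\}$. Write $\Pi$ for the orthogonal projection onto $E$, and set
$$H=\Phi^TD(I-P)\Phi,\qquad \Delta=\min\{\theta^TH\theta:\ \theta\in E,\ \|\theta\|=1\}.\tag{1}$$
For a unit vector $\theta\in E$, the vector $v=\Phi\theta$ is nonconstant with entries in $[-1,1]$. Since $\theta^TH\theta=\frac12\sum_{i,j}\pi_iP_{ij}(v_i-v_j)^2$, we have $0<\Delta\le2$.

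The vector $\Phi^TDv$ belongs to $E$ whenever $\pi^Tv=0$. Hence $H$ maps $E$ bijectively onto itself, and the projected Bellman equation
$$H\theta^*=\Phi^TD(f-\bar f\mathbf 1)$$
has a unique solution in $E$. Define
$$\widetilde V=\pi^T\Phi\theta^*,\qquad \kappa^*=2(f-\bar f\mathbf 1)^TD\Phi\theta^*-\operatorname{Var}_\pi f,\qquad \Theta^*=(\bar f,\theta^*,\widetilde V,\kappa^*).$$
In the tabular setting $\Phi=I$, we have $(I-P)\theta^*=f-\bar f\mathbf 1$, and the expression for $\kappa^*$ is the classical formula for $\kappa(f)$ (Douc et al., 2018, Section 21.2). This fact serves only to interpret the limit.

## 2 Variance Estimation: Tabular Setting and Linear Function Approximation

### 2.1 The Algorithm

Fix $c_1,c_2,c_3>0$, and write $f_k=f(X_k)$ and $\phi_k=\phi(X_k)$. The estimates $\Theta_k=(\bar f_k,\theta_k,\widetilde V_k,\kappa_k)$ of [APM] are given by $\Theta_0=0$ and
$$\Theta_{k+1}=\Theta_k+\alpha_k(A_k\Theta_k+b_k),$$
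where
$$A_k=\begin{pmatrix}-c_1&0&0&0\\-\Pi\phi_k&\Pi\phi_k(\phi_{k+1}-\phi_k)^T&0&0\\0&c_2\phi_k^T&-c_2&0\\c_3f_k&2c_3f_k\phi_k^T&-2c_3f_k&-c_3\end{pmatrix},\qquad b_k=\begin{pmatrix}c_1f_k\\f_k\Pi\phi_k\\0\\-c_3f_k^2\end{pmatrix}.$$
The columns of $A_k$, the vectors $b_k$ and the iterates all lie in $\mathbb S=\mathbb R\times E\times\mathbb R\times\mathbb R$. Summing the squares of the entries gives
$$\|A_k\|,\ \|b_k\|\le\eta:=(c_1^2+5+2c_2^2+10c_3^2)^{1/2}.$$

Let $A$ and $b$ be the stationary means of $A_k$ and $b_k$. The four block rows of $A\Theta^*+b=0$ hold by the definitions of the four components of $\Theta^*$. We collect the noise in the matrix $N_k=[\,A_k-A\ \mid\ b_k-b\,]$ and put
$$\beta=\max_i\ \sup_{m\ge1}\ \big\|\mathbb E[N_0+\dots+N_{m-1}\mid X_0=i]\big\|.$$
This is finite because $P^k(i,\cdot)\to\pi$ geometrically.

### 2.2 Convergence Rates

The conditions of [APM] on the positive constants $c_1,c_2,c_3$ are
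$$\begin{gathered}c_1\ge\frac1{2\Delta}+\frac\Delta2,\qquad \frac5{249}(5-2\sqrt2)\Delta\le c_3\le\frac5{249}(5+2\sqrt2)\Delta,\\ c_3-\frac{498c_3^2}{7\Delta}+\frac{7\Delta}{498}\le c_2\le-3c_3+\frac5{83}\sqrt{498c_3\Delta-17\Delta^2}.\end{gathered}\tag{2}$$
Define
$$\delta=\min\{\Delta,80c_2\},\qquad R=1+\|\Theta^*\|,\qquad \xi^*=\sup_{t\ge0}e^{\delta t/40}\|e^{tA}\Theta^*\|^2.$$

**Theorem 2.1.** *Assume (2). Then $\xi^*\le14\|\Theta^*\|^2$, and $\xi^*\le3R^2$ if $c_2\ge\Delta/40$. Take any $\xi_1\ge\xi^*$ and $B\ge200(1+\beta/\eta)$, and let $\xi_2=112BR^2$.*

*(a) If $\alpha_k=\alpha$ with $0<\alpha<\min\big\{\frac{40}\delta,\frac1{28B(1+20\eta^2/\delta)}\big\}$, then for all $n\ge1$,*
$$\mathbb E\|\Theta_n-\Theta^*\|^2\le\xi_1\Big(1-\frac{\delta\alpha}{40}\Big)^n+\frac{20\xi_2\alpha\eta^2}\delta+\xi_2\alpha.$$

*(b) If $\alpha_k=\frac\alpha{k+h}$ with $\alpha>\frac{40}\delta$ and $h\ge\max\big\{1+\frac{\alpha\delta}{40},\,1+28B\big(\frac{20\eta^2\alpha}\delta+\alpha+\frac{20}\delta\big)\big\}$, then for all $n\ge0$,*
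$$\mathbb E\|\Theta_n-\Theta^*\|^2\le\xi_1\Big(\frac h{n+h}\Big)^{\alpha\delta/40}+\frac{5\xi_2e^2\eta^2(20+\delta)\alpha^2}{(n+h)(\alpha\delta-40)}+\frac{\xi_2\alpha}{n+h}.$$

The statement of [APM, Theorem 3.1] consists of (a) and (b) with $\Delta$ in place of $\delta$, with $\xi_1=3R^2$, and with an unspecified constant $B>1$. We call it the *printed statement*. For $c_2\ge\Delta/40$, Theorem 2.1 gives exactly that statement. The next proposition, proved in Appendix B, accounts for smaller $c_2$.

**Proposition 2.2.**

*(i) Assume (2) and $c_2\ge\Delta/80$. The printed statement holds for some $B$ if and only if $\xi^*\le3R^2$.*

*(ii) There is a three-state tabular instance for which, whenever (2) holds with $c_2<\Delta/80$, no choice of $\xi_1$ and $B$ makes (a) true with a number larger than $80c_2$ in place of $\delta$.*

*(iii) There is a three-state tabular instance satisfying (2) with $c_2=\Delta/80$ and $\xi^*>3R^2$.*

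**Remark 2.1.** Taking $\Phi=I$ in (b) gives $\mathbb E(\kappa_n-\kappa(f))^2=O(1/n)$. The policy-evaluation bounds of [APM] are the case in which $X_k$ is a state-action chain and $f$ is the reward.

**Remark 2.2.** Lemma 3.3 of [APM] asserts that $-u^TAu>\Delta/20$ for unit vectors $u\in\mathbb S$. At $u=(0,0,1,0)$ this form equals $c_2$, which is below $\Delta/20$ by (3) below. At $u=(0,0,1,-1)$ it equals $c_2+c_3-2c_3\bar f$, which can be negative. Thus the Euclidean norm can increase along the mean flow.

**Remark 2.3.** The proof in [APM] takes for $B$ a bound $B_0$ on the solutions of the Poisson equations for $A_k$ and $b_k$. Telescoping those equations gives $\beta\le2\sqrt2B_0$. Our least admissible $B$ is therefore at most an absolute multiple of $\max\{1,B_0\}$.

### 2.3 Proof of Theorem 2.1

Put $\rho=\delta/40\le1/20$. Throughout, $e^{tA}$ is regarded as an operator on $\mathbb S$. The two steps below use only the following consequences of (2):
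$$c_1-\frac\Delta6\ge\frac1{2\Delta}+\frac\Delta3\ge\frac45,\qquad c_2\le\frac{4\Delta}{83}<\frac\Delta{20},\qquad \frac\Delta{23}\le c_3\le\frac\Delta6\le\frac13.\tag{3}$$
For the bound on $c_2$, apply $\sqrt a\le(a+25)/10$ to $a=498c_3/\Delta-17$.

#### 2.3.1 Step 1: Integrating the Mean Flow

**Lemma 2.3.** *For all $t\ge0$, we have $\|e^{tA}\|^2\le14e^{-\rho t}$.*

*Proof.* Let $u=(x_0,y_0,z_0,w_0)\in\mathbb S$. The blocks $(x,y,z,w)$ of $e^{tA}u$ solve
$$\dot x=-c_1x,\qquad \dot y=-Hy-x\,\Pi\Phi^T\pi,\qquad \dot z=c_2(\pi^T\Phi y-z),$$
$$\dot w=c_3(\bar fx+2f^TD\Phi y-2\bar fz-w).$$
Here $\|\Phi^T\pi\|\le1$ and $\|\Phi^TDf\|\le1$, while $\|e^{-tH}\|\le e^{-\Delta t}$ on $E$ by (1). We apply variation of constants to each equation in turn, using (3) and writing $\lambda=\Delta/6\ge\max\{c_2,c_3\}$.

First, $\int_0^\infty e^{\lambda s}|x(s)|\,ds\le\frac54|x_0|$. Next,
$$\|y(t)\|\le e^{-\Delta t}\|y_0\|+\int_0^te^{-\Delta(t-s)}|x(s)|\,ds.$$
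With $m=\|y_0\|+\frac54|x_0|$, this gives
$$\|y(t)\|\le me^{-\lambda t},\qquad \int_0^\infty e^{\lambda s}\|y(s)\|\,ds\le\frac m{\Delta-\lambda}=\frac{6m}{5\Delta}.$$
Setting $Z=|z_0|+\frac3{50}m$ and $W=|w_0|+\frac12|x_0|+\frac25m$, we obtain from the last two equations
$$|z(t)|\le Ze^{-c_2t},\qquad |w(t)|\le We^{-c_3t}+2c_3Z\int_0^te^{-c_3(t-s)-c_2s}\,ds.$$

Let $\mu=\rho/2\le\min\{c_2,c_3/3\}$ and $p=e^{-(c_3-\mu)t}$. We have shown that, coordinatewise,
$$e^{\mu t}\big(|x|,\|y\|,|z|,|w|\big)\le\big(p|x_0|,\ pm,\ Z,\ pW+2JZ\big),\tag{4}$$
where
$$J=c_3\int_0^te^{-(c_3-\mu)(t-s)-(c_2-\mu)s}\,ds\le\tfrac32(1-p).$$
The last coordinate in (4) is therefore at most $\max\{W,3Z\}$. If $\|u\|=1$, Cauchy–Schwarz gives $m^2\le2.6$, $Z^2\le1.01$ and $W\le3$. The right side of (4) then has squared norm at most $1+2.6+1.01+9.09<14$. ∎

This proves $\xi^*\le14\|\Theta^*\|^2$. Evaluating (4) at $u=\Theta^*$ gives $\xi^*\le3R^2$ when $c_2\ge\Delta/40$. That arithmetic is in Appendix A and is not used in Step 2.

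#### 2.3.2 Step 2: Comparing the MSE with the Mean Flow

Let $t_n=\sum_{k<n}\alpha_k$. Put $\nu=\rho$ in case (a), and $\nu=\rho-1/\alpha>0$ in case (b). In both cases, for $k\le n$,
$$B\eta^2\alpha_0\le\frac\rho{14},\qquad 0\le\alpha_k-\alpha_{k+1}\le\rho\alpha_k^2,\qquad \alpha_ke^{-\rho(t_n-t_k)}\le\alpha_ne^{-\nu(t_n-t_k)}.\tag{5}$$
The first inequality follows from the hypothesis on $\alpha$ or $h$. The other two are trivial in case (a). In case (b), they follow from $\alpha_k-\alpha_{k+1}=\alpha_k\alpha_{k+1}/\alpha$ and $t_n-t_k\ge\alpha\log\frac{n+h}{k+h}$.

**Lemma 2.4.** *Under either step-size rule of Theorem 2.1, for all $n\ge0$,*
$$\Big|\,\mathbb E\|\Theta_n-\Theta^*\|^2-\|e^{t_nA}\Theta^*\|^2\Big|\le25B\eta^2R^2\,\frac{\alpha_n}\nu.\tag{6}$$

*Proof.* The case $n=0$ is trivial, so fix $n\ge1$. Write $u_k=\Theta_k-\Theta^*$ and $\widehat\Theta_k=(\Theta_k,1)$, so that
$$u_{k+1}-u_k=\alpha_k(Au_k+N_k\widehat\Theta_k).$$
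Set $G_k=e^{(t_n-t_k)A}$ and $v_k=G_ku_k$. Thus $v_k$ is the final error if the mean flow takes over at step $k$. In particular, $v_0=-e^{t_nA}\Theta^*$ and $v_n=u_n$. We will sum the increments of $\|v_k\|^2$.

*One increment.* Let
$$\epsilon_k=\eta\alpha_k,\qquad g_k=4e^{-\rho(t_n-t_k)/2},\qquad r_k=R+\|u_k\|\ge1+\|\Theta_k\|.$$
By (5), $\rho\alpha_k\le\epsilon_k\le1/25$. For $k<n$, Lemma 2.3 therefore gives $\|e^{(t_n-t)A}\|\le g_k$ on $[t_k,t_{k+1}]$. The update rule and Taylor's formula yield
$$\|u_{k+1}-u_k\|\le\epsilon_kr_k,\qquad \|G_{k+1}-G_k\|\le\epsilon_kg_k,\qquad \|G_{k+1}-G_k+\alpha_kG_kA\|\le\tfrac12\epsilon_k^2g_k.\tag{7}$$
Hence $\|v_{k+1}-v_k\|\le2\epsilon_kg_kr_k$. Moreover,
$$v_{k+1}-v_k-\alpha_kG_kN_k\widehat\Theta_k=(G_{k+1}-G_k)(u_{k+1}-u_k)+(G_{k+1}-G_k+\alpha_kG_kA)u_k$$
has norm at most $\frac32\epsilon_k^2g_kr_k$. Expanding the square, we get
$$\big|\,\|v_{k+1}\|^2-\|v_k\|^2-L_k(N_k)\big|\le7\eta^2\alpha_k^2g_k^2r_k^2,\tag{8}$$
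where $L_k$ is the following linear functional on matrices with columns in $\mathbb S$:
$$L_k(N)=2\alpha_k\langle G_ku_k,\,G_kN\widehat\Theta_k\rangle.\tag{9}$$

*Summing the noise.* The five factors $\alpha_k,G_k,u_k,G_k,\widehat\Theta_k$ in (9) are bounded by $\alpha_k,g_k,r_k,g_k,r_k$, respectively. By (5) and (7), each changes in one step by at most $\epsilon_k$ times its bound. Thus $\|L_0\|\le2\alpha_0g_0^2r_0^2$ and
$$\|L_{k+1}-L_k\|\le2\big((1+\epsilon_k)^5-1\big)\alpha_kg_k^2r_k^2\le11\eta\alpha_k^2g_k^2r_k^2.\tag{10}$$
With $L_{-1}=0$, exchanging the order of summation gives
$$\sum_{k<n}L_k(N_k)=\sum_{j<n}(L_j-L_{j-1})(N_j+\dots+N_{n-1}).\tag{11}$$
The functional $L_j-L_{j-1}$ is determined by $X_0,\dots,X_j$. By the Markov property, the expectation of the $j$th term is at most $\beta\,\mathbb E\|L_j-L_{j-1}\|$ in absolute value. Summing (8) and using (10), we obtain
$$\big|\,\mathbb E\|u_n\|^2-\|v_0\|^2\big|\le\Big(2\beta\alpha_0g_0^2+11\eta(\eta+\beta)\sum_{k<n}\alpha_k^2g_k^2\Big)\max_{k<n}\mathbb Er_k^2.$$

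Let $s_n=\min\{\alpha_0/\rho,\ \alpha_n/\nu\}$. For $a>0$, comparison with an integral gives $\sum_{k<n}\alpha_ke^{-a(t_n-t_k)}\le1/a$. Use this once with $a=\rho$ and $\alpha_k\le\alpha_0$, and once with $a=\nu$ and (5). The result is $\sum_{k<n}\alpha_k^2g_k^2\le16s_n$. Also, (5) gives $\alpha_0g_0^2\le16\alpha_n\le16\rho s_n\le s_n$. Since $B\eta^2\ge200\eta(\eta+\beta)$,
$$\big|\,\mathbb E\|u_n\|^2-\|e^{t_nA}\Theta^*\|^2\big|\le B\eta^2s_n\max_{k<n}\mathbb Er_k^2.\tag{12}$$

*Induction.* We claim that $\mathbb E\|u_n\|^2\le16R^2$ for every $n$. This holds at $n=0$. If it holds for all $k<n$, then $\mathbb Er_k^2\le25R^2$ for those $k$ by Minkowski's inequality. Lemma 2.3, (5) and (12) then give
$$\mathbb E\|u_n\|^2\le14R^2+\tfrac{25}{14}R^2\le16R^2.$$
So $\mathbb Er_k^2\le25R^2$ for all $k$, and (12) implies (6). ∎

**Completing the proof.** By (6) and the definition of $\xi^*$,
$$\mathbb E\|\Theta_n-\Theta^*\|^2\le\xi^*e^{-\rho t_n}+25B\eta^2R^2\alpha_n/\nu.$$

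In case (b), $e^{-\rho t_n}\le(h/(n+h))^{\alpha\delta/40}$. The second term equals $\frac{1000B\eta^2R^2\alpha^2}{(n+h)(\alpha\delta-40)}$, which is smaller than the second term claimed.

In case (a), the second term is $1000B\eta^2R^2\alpha/\delta\le20\xi_2\alpha\eta^2/\delta$. For $a=\rho\alpha\in(0,1)$,
$$e^{-na}-(1-a)^n\le(e^{-a}-1+a)\sum_{j\ge0}e^{-ja}\le\frac{a^2/2}{1-e^{-a}}\le a.$$
Hence $\xi^*e^{-\rho\alpha n}\le\xi_1(1-\rho\alpha)^n+14R^2\rho\alpha$, and $14R^2\rho\le\xi_2$. ∎

## 3 Conclusions and Future Work

The MSE of the estimator of [APM] equals the squared error of its mean flow up to a term of the order of the step size. This gives the finite-sample bounds and identifies their correct transient term. The restrictions on $c_1,c_2,c_3$ enter only through a deterministic estimate of $e^{tA}$. A natural next question is which choices outside (2) give the best dependence on $\Delta$.

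## Appendix A. Details of Step 1: The Constant 3

Assume $c_2\ge\Delta/40$, so that $\mu=\Delta/80$ and $c_2-\mu\ge\mu$. The upper bound on $c_2$ in (2) increases for $c_3\le7\Delta/83$, and is below $\Delta/40$ at $c_3=\Delta/20$. Hence $c_3\ge4\mu$ and $\sigma:=\mu/(c_3-\mu)\le1/3$.

Concavity gives $(1+\sigma)p^\sigma\le(ep)^\sigma\le1-\sigma+\sigma ep$. Replacing $c_2-\mu$ by $\mu$ in the definition of $J$, we find
$$J\le\frac{1+\sigma}{1-\sigma}(p^\sigma-p)\le1-p+\frac{(e-2)\sigma}{1-\sigma}\,p\le1-p+\tfrac38p.$$
The right side of (4) is therefore bounded by the convex combination
$$(1-p)\,(0,0,Z,2Z)+p\,\big(|x_0|,\,m,\,Z,\,W+\tfrac34Z\big).$$
It suffices to show that both vectors have norm at most $\sqrt3R$ when $u=\Theta^*$. In that case $|x_0|\le1$ and $|z_0|\le\|y_0\|$.

For the first vector, $Z\le0.53(\|y_0\|+|z_0|)+0.075\le\frac34R$, so $5Z^2\le3R^2$.

The second vector equals
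$$|x_0|\,(1,\ 1.25,\ 0.075,\ 1.05625)+\big(0,\ \|y_0\|,\ 0.06\|y_0\|+|z_0|,\ 0.445\|y_0\|+0.75|z_0|+|w_0|\big).$$
Put $q=\|(y_0,z_0,w_0)\|$. The first summand has norm at most $2|x_0|$. The second has squared norm at most $(1.06^2+0.445^2+0.75^2+1)q^2\le(1.7q)^2$. Finally,
$$2|x_0|+1.7q\le1.7+(0.3|x_0|+1.7q)\le1.7+\sqrt{2.98}\,\|\Theta^*\|\le\sqrt3R.$$
Thus $\xi^*\le3R^2$. ∎

## Appendix B. Proof of Proposition 2.2

Suppose that (a) holds for some constants $\xi_1$ and $B$, with a number $\delta'>0$ in place of $\delta$. Fix $t>0$, take $\alpha=t/n$, and let $n\to\infty$. By Lemma 2.4, the MSE tends to $\|e^{tA}\Theta^*\|^2$. Therefore
$$\|e^{tA}\Theta^*\|^2\le\xi_1e^{-\delta't/40}\qquad\text{for all }t\ge0.\tag{13}$$

**Part (i).** Here $\delta=\Delta$. Necessity follows from (13), and sufficiency from Theorem 2.1.

**The example.** For small $\varepsilon>0$, take
$$\Phi=I,\qquad f=(1,0,0),\qquad \pi=(1-2\varepsilon,\varepsilon,\varepsilon),\qquad P_{ij}=\varepsilon^2/\pi_i\quad(i\ne j).$$
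All entries of $P$ are positive, and $P$ is reversible with respect to $\pi$. We have $H=\varepsilon^2(3I-\mathbf 1\mathbf 1^T)$, so $H$ acts on $E$ as multiplication by $\Delta=3\varepsilon^2$. With $\bar f=1-2\varepsilon$ and $M=\bar f/(3\varepsilon)$,
$$\theta^*=M(2,-1,-1),\qquad \widetilde V=(2-6\varepsilon)M,\qquad \kappa^*=4\bar f^2-2\varepsilon\bar f.$$
As $\varepsilon\to0$, we have $\widetilde V^2\sim4M^2$ and $R^2\sim10M^2$.

Start the equations of Lemma 2.3 at $\Theta^*$. Integrating the first three gives
$$z_\infty:=\lim_{t\to\infty}e^{c_2t}z(t)=\widetilde V+\frac{c_2}{\Delta-c_2}\Big(\widetilde V-\frac{\bar f\,\|\Pi\pi\|^2}{c_1-c_2}\Big).$$
By (3), $z_\infty\ge\widetilde V$ once $\varepsilon$ is small enough that $\widetilde V\ge5/4$.

Small values of $c_2$ are admissible. For example, at $c_3=\Delta/20$ the lower bound on $c_2$ in (2) is negative, and the upper bound exceeds $0.019\Delta$. Every $c_2\in(0,\Delta/80]$ is then allowed.

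**Part (ii).** We have $\|e^{tA}\Theta^*\|^2\ge z(t)^2\sim z_\infty^2e^{-2c_2t}$ with $z_\infty>0$. So (13) forces $\delta'\le80c_2$.

**Part (iii).** Take $c_2=\Delta/80$ and $c_3=\Delta/20$. Since $x$ and $y$ are $o(e^{-c_2t})$, the equation for $w$ gives
$$\lim_{t\to\infty}e^{c_2t}w(t)=-\frac{2c_3\bar f}{c_3-c_2}\,z_\infty=-\tfrac83\bar fz_\infty.$$
Consequently,
$$\frac{\xi^*}{R^2}\ge\Big(1+\frac{64}9\bar f^2\Big)\frac{\widetilde V^2}{R^2}\longrightarrow\frac{146}{45}>3\qquad\text{as }\varepsilon\to0.$$
Any sufficiently small $\varepsilon$ gives the required instance. ∎
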